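\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand*\dif{\mathop{}\!\mathrm{d}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\SetPair}{\mathbb{S}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Directional $\alpha$-Wasserstein Mechanism for R\'{e}nyi Pufferfish Privacy: A Converse for Every Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a transport condition for calibrating Laplace noise to $(\alpha,\epsilon)$-R\'{e}nyi pufferfish privacy that is sufficient and, up to an explicit slack, necessary for every pair of priors on the real line. It never requires more noise than the $\alpha$-Wasserstein mechanism or the distribution-aware Wasserstein mechanism, and the saving can be unbounded. If scale $b$ attains budget $\epsilon$, then for every $c>1$ the condition certifies scale $cb$ with budget $\epsilon+\frac{5\log(2\alpha+1)}{\alpha(c-1)}$. At $\alpha=\infty$ the condition is exactly necessary and sufficient. For fixed $c$, we determine the worst-case slack to be $\frac{\log\alpha}{c\alpha}+O(\frac1\alpha)$. For priors on an interval of length $\Delta$, we also give a closed-form scale that exceeds the smallest private Laplace scale by at most $6\alpha\Delta$, for every $\epsilon$. As $\epsilon\to0$, the smallest scale has order $\epsilon^{-1/2}$ if the two priors have different means, and $\epsilon^{-1/3}$ if they are distinct with equal means. The $\alpha$-Wasserstein mechanism uses order $\epsilon^{-1}$.
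\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{ifferential} privacy limits how much one record can change the distribution of a released statistic, and its basic tool is additive Laplace noise \cite{DMNS}. Pufferfish privacy \cite{KM} treats the case where the statistic remains random once the secret is fixed. The noise must then hide the difference between two distributions, which leads to optimal transport. Song et al.\ \cite{Song} set the Laplace scale by the $W_\infty$ distance. Ding \cite{Ding22} replaced the largest displacement by a conditional exponential moment under the Kantorovich plan, and Yang et al.\ \cite{Yang} developed this into a calibration algorithm.

Following R\'{e}nyi differential privacy \cite{Mironov}, Pierquin et al.\ \cite{RPP} defined $(\alpha,\epsilon)$-R\'{e}nyi pufferfish privacy (RPP). Our starting point is the $\alpha$-Wasserstein mechanism of Ding, Yang and Zhang \cite[Theorem~1]{DYZ}, which attains RPP by bounding an exponential moment of the transport distance. The sharpest general condition we know of is the distribution-aware mechanism of \cite[Theorem~4.5]{RPP}. It averages the exact divergence of shifted noise over a coupling, as in the convexity principle of Altschuler and Chewi \cite{AC}. An exact calibration is known when both priors and the noise are Gaussian \cite{YangGauss}.

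The transport conditions above are only sufficient. When one of them rejects a scale, that scale may still be far larger than privacy requires. Inverse bounds for mixtures \cite{Nguyen,GvdV} do control a Wasserstein distance between priors by a distance between outputs, but they involve fractional powers and constants depending on the support, so they do not recover the privacy budget.

We give a transport condition that has a converse for every prior. The contributions are as follows.

\subsubsection{Calibration With a Converse}
Theorem~\ref{thm:main} weakens the hypothesis of \cite[Theorem~1]{DYZ}, and of \cite[Theorem~4.5]{RPP} for scalar Laplace noise. It also bounds the transport cost by the true privacy loss, with a slack that does not depend on the priors and is zero at $\alpha=\infty$. No assumption is made on supports, moments or densities.

\subsubsection{Sharpness}
Proposition~\ref{prop:sharp} finds the worst-case slack as $\alpha\to\infty$, including its leading constant.

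\subsubsection{Closed-form Calibration}
The slack matters when $\epsilon$ is small. For bounded priors, Theorem~\ref{thm:closed} covers this regime by locating the optimal scale up to an additive error independent of $\epsilon$.

\subsection{Organization}
Section~\ref{sec:pre} fixes the model and recalls the existing conditions. Section~\ref{sec:main} presents the mechanism, its converse, the closed-form scale and three examples. Section~\ref{sec:con} concludes with what remains open. Three proofs are placed in the appendices.

\subsection{Notation}
Logarithms are natural, $*$ is convolution, and $\delta_x$ is the unit mass at $x$. The distances $W_1$, $W_2$ and $W_\infty$ use the ground metric $|x-x'|$. For $\alpha\in(1,\infty)$ we write
\[
\beta=\frac{\alpha}{\alpha-1},\qquad \lambda=\frac{\log(2\alpha+1)}{\alpha},
\]
and we put $\beta=1$ for $\alpha=\infty$. Note that $\lambda$ decreases in $\alpha$. For positive continuous densities $p$ and $q$, the R\'{e}nyi divergence is $D_\alpha(p\|q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}$, with $D_\infty(p\|q)=\log\sup p/q$.

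\section{Preliminary}\label{sec:pre}

\subsection{System Setting and R\'{e}nyi Pufferfish Privacy}
A real statistic $X$ depends on a secret $S$, and the curator releases $Y=X+N$ with $N$ independent of $(X,S)$. The curator specifies a set $\SetPair$ of ordered secret pairs and a family of adversarial beliefs $\rho$. Each $(s_i,s_j)\in\SetPair$ and each $\rho$ give a pair of priors
\[
P=P_{X|s_i,\rho},\qquad Q=P_{X|s_j,\rho},
\]
which may be any Borel probability measures on $\Real$. The release attains $(\alpha,\epsilon)$-RPP if $D_\alpha(P_{Y|s_i,\rho}\|P_{Y|s_j,\rho})\le\epsilon$ for all these pairs \cite{RPP}. The case $\alpha=\infty$ is $\epsilon$-pufferfish privacy.

\subsection{Additive Noise Mechanism}
The density of $N\sim\Lap(b)$ is $\ell_b(z)=e^{-|z|/b}/(2b)$, and we write $\ell=\ell_1$. For a pair $(P,Q)$, put
\[
p=\ell_b*P,\qquad q=\ell_b*Q,\qquad r=p/q,\qquad L_\alpha(b)=D_\alpha(p\|q).
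\]
Thus $L_\alpha(b)$ is the true privacy loss. For finite $\alpha$, let $H=\int r^\alpha q=e^{(\alpha-1)L_\alpha(b)}$. In proofs we rescale the data so that $b=1$. Then $\log p$ and $\log q$ are $1$-Lipschitz.

Let $e_\theta(z)=e^{-\theta|z|}$. Its Fourier transform is $2\theta/(\theta^2+\omega^2)$, which gives the standard resolvent identity
\begin{equation}\label{eq:res}
e_\theta=2\theta\,\ell+(1-\theta^2)\,e_\theta*\ell,\qquad 0<\theta<1 .
\end{equation}
Equivalently, $\ell_{1/\theta}=\ell*(\theta^2\delta_0+(1-\theta^2)\ell_{1/\theta})$, a fact used for gradual data release in \cite{KHP}. By data processing, $L_\alpha$ is therefore nonincreasing in $b$. Our benchmark is the optimal Laplace scale
\[
b^*(\epsilon)=\inf\{b>0: L_\alpha(b)\le\epsilon\text{ for all }(s_i,s_j)\in\SetPair\text{ and }\rho\}.
\]

\subsubsection{Existing Wasserstein Conditions}
Let $\pi^*$ be the Kantorovich (monotone) coupling of $P$ and $Q$. The condition of \cite[Theorem~1]{DYZ} is
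\begin{equation}\label{eq:dyz}
\int e^{\alpha|x-x'|/b}\dif\pi^*(x,x')\le e^{(\alpha-1)\epsilon}.
\end{equation}
For two point masses at distance $b|z|$, the value of $H$ is \cite[Proposition~6]{Mironov}
\[
G(z)=\frac{\alpha e^{(\alpha-1)|z|}+(\alpha-1)e^{-\alpha|z|}}{2\alpha-1}.
\]
This function increases in $|z|$ and satisfies
\begin{equation}\label{eq:G}
\tfrac12e^{(\alpha-1)|z|}\le G(z)\le e^{(\alpha-1)|z|}.
\end{equation}
For Laplace noise, \cite[Theorem~4.5]{RPP}, with its free exponent at the best value $1$, requires
\begin{equation}\label{eq:rpp}
\inf_\pi\int G\Big(\frac{x-x'}b\Big)\dif\pi(x,x')\le e^{(\alpha-1)\epsilon},
\end{equation}
where $\pi$ ranges over couplings. By \eqref{eq:G}, condition \eqref{eq:dyz} implies \eqref{eq:rpp}. At $\alpha=\infty$, the relaxed condition of \cite[Theorem~2]{Ding22} and \cite{Yang} is
\begin{equation}\label{eq:pure}
\int e^{|x-x'|/b}\,\pi^*(\dif x|x')\le e^\epsilon\quad\text{for $Q$-almost every }x'.
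\end{equation}

\subsubsection{Unnormalized Plans}
A \emph{plan} is a measurable family $k(\cdot|x')$ of finite nonnegative measures such that
\[
\int k(\cdot|x')\dif Q(x')=P .
\]
A coupling is a plan in which every $k(\cdot|x')$ has mass one. Costs that are nonlinear in $k(\cdot|x')$ belong to weak optimal transport \cite{GRST}. The version with unnormalized kernels is due to Chon\'e, Gozlan and Kramarz \cite{CGK}.

\section{Directional $\alpha$-Wasserstein Mechanism}\label{sec:main}

Moving mass to the right raises the output density on the right and lowers it on the left. Opposite moves from the same point therefore partly cancel, which a cost in $|x-x'|$ cannot detect. We keep one cost for each side.

\subsection{Laplace Noise}
For $\alpha\in(1,\infty)$, define $g>0$ by
\begin{equation}\label{eq:g}
g(z)^\alpha=\int_0^\infty e^{\alpha(t-|t-z|)}e^{-t}\dif t=
\begin{cases}
e^{\alpha z},&z\le0,\\[2pt]
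\dfrac{2\alpha e^{(\alpha-1)z}-e^{-\alpha z}}{2\alpha-1},&z\ge0 .
\end{cases}
\end{equation}
These two expressions give
\begin{equation}\label{eq:gb}
g(z)\le e^z,\qquad g(z)\le\Big(\frac{2\alpha}{2\alpha-1}\Big)^{1/\alpha}e^{z/\beta},\qquad \frac{g(z)^\alpha+g(-z)^\alpha}2=G(z).
\end{equation}
The two directional moments of a plan, and its cost, are
\[
M_\pm(x')=\int g\Big(\pm\frac{x-x'}b\Big)k(\dif x|x'),\qquad
C_b(k)=\Big(\int\frac{M_+^\alpha+M_-^\alpha}2\dif Q\Big)^{1/\alpha}.
\]
For $\alpha=\infty$, take $g(z)=e^z$ and let $C_b(k)$ be the $Q$-essential supremum of $\max\{M_+,M_-\}$. In both cases the \emph{certified loss} is
\[
\cE_\alpha(b)=\beta\log\inf_kC_b(k).
\]

\begin{theorem}\label{thm:main}
Let $P$ and $Q$ be any probability measures on $\Real$, and let $b>0$.
\begin{enumerate}
\item[(a)] For $\alpha\in(1,\infty]$, we have $L_\alpha(b)\le\cE_\alpha(b)$. Hence $N\sim\Lap(b)$ attains $(\alpha,\epsilon)$-RPP if
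\begin{equation}\label{eq:cond}
\cE_\alpha(b)\le\epsilon\quad\text{for all }(s_i,s_j)\in\SetPair\text{ and }\rho .
\end{equation}
\item[(b)] We have $\cE_\infty(b)=L_\infty(b)$. Hence, at $\alpha=\infty$, condition \eqref{eq:cond} is necessary and sufficient.
\item[(c)] For $\alpha\in(1,\infty)$ and every $c>1$,
\begin{equation}\label{eq:conv}
\cE_\alpha(cb)\le L_\alpha(b)+\frac{5\log(2\alpha+1)}{\alpha(c-1)} .
\end{equation}
\end{enumerate}
\end{theorem}

For the converse we must build a plan from information about the outputs. The next lemma does this when one density is dominated pointwise by another. It is a variant of classical results of Strassen \cite{Strassen} and Rost \cite{Rost}; see also \cite[Theorem~5.2]{CGK}. Appendix~\ref{app:sweep} proves it by the construction of Chacon and Walsh \cite{CW}. The main new step, in part (c), obtains such a domination from a R\'{e}nyi bound, which controls only an average.

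\begin{lemma}\label{lem:sweep}
Let $\theta>0$ and let $\Lambda\ge0$ be $Q$-integrable. If $e_\theta*P\le e_\theta*(\Lambda Q)$ on $\Real$, then some plan satisfies
\[
\int e^{\pm\theta(x-x')}k(\dif x|x')\le\Lambda(x')
\]
for both signs and $Q$-almost every $x'$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Take $b=1$.

\emph{Part (a).} Given a plan, put $R(x',t)=\int e^{|t|-|t-(x-x')|}k(\dif x|x')$. Then
\[
p(y)=\int R(x',y-x')\,\ell(y-x')\dif Q(x').
\]
Let $\alpha=\infty$. The quantity $|t|-|t-z|$ is at most $z$ for $t\ge0$ and at most $-z$ for $t\le0$. So $R\le\max\{M_+,M_-\}$ and $p\le C_1(k)q$.

For finite $\alpha$, we apply H\"older's inequality as in \cite{DYZ} to get $p(y)^\alpha\le q(y)^{\alpha-1}\int R(x',y-x')^\alpha\ell(y-x')\dif Q(x')$. Hence
\begin{equation}\label{eq:holder}
H\le\iint R(x',t)^\alpha\ell(t)\dif t\dif Q(x').
\end{equation}
Minkowski's integral inequality and \eqref{eq:g} give $\int_0^\infty R(x',\pm t)^\alpha e^{-t}\dif t\le M_\pm(x')^\alpha$. Thus $H\le C_1(k)^\alpha$ for every plan.

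\emph{Part (b).} If $L_\infty(1)$ is finite, Lemma~\ref{lem:sweep} applies with $\theta=1$ and the constant $\Lambda=e^{L_\infty(1)}$. So $\cE_\infty(1)\le L_\infty(1)$, and (a) gives equality.

\emph{Part (c).} We may assume $H<\infty$. Let $\alpha\ge2$; the range $1<\alpha<2$ is treated in Appendix~\ref{app:small}.

\emph{Step 1: a local average of the likelihood ratio.} Define
\[
A(x')=\Big(\int r(x'+z)^\alpha\ell(z)\dif z\Big)^{1/\alpha},\qquad\text{so that}\qquad\int A^\alpha\dif Q=H .
\]
The logarithm of $z\mapsto r(x'+z)^\alpha\ell(z)$ is $(2\alpha+1)$-Lipschitz. The integral of this function is therefore at least $2/(2\alpha+1)$ times its value at any point $t$. This gives
\begin{equation}\label{eq:point}
r(x'+t)\le e^{\lambda}e^{|t|/\alpha}A(x').
\end{equation}

\emph{Step 2: pointwise domination at a larger scale.} Fix $\tau\in(0,1)$ and let $\theta=\tau/\beta$. Convolve \eqref{eq:res} with $P$, and substitute $p(\cdot)=\int r(\cdot)\ell(\cdot-x')\dif Q(x')$. We obtain
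\begin{equation}\label{eq:rep}
(e_\theta*P)(y)=\int e_\theta(y-x')B(x',y-x')\dif Q(x'),
\end{equation}
where
\[
B(x',t)=\theta e^{-(1-\theta)|t|}r(x'+t)+(1-\theta^2)\int e^{\theta(|t|-|t-z|)}r(x'+z)\ell(z)\dif z .
\]
Put $u=e^{-(1-\tau)|t|}\in(0,1]$. Since $1-\theta-1/\alpha=(1-\tau)/\beta$, inequality \eqref{eq:point} bounds the first term of $B$ by $\theta e^\lambda u^{1/\beta}A(x')$.

For the second term, \eqref{eq:res} with parameter $\tau$ gives
\[
\int e^{\tau(|t|-|t-z|)}\ell(z)\dif z=\frac{1-\tau u}{1-\tau^2}.
\]
By H\"older's inequality, the second term is thus at most
\[
\kappa(1-\tau u)^{1/\beta}A(x')\le\kappa(1-\theta u)A(x'),\qquad\text{where }\kappa=\frac{1-\theta^2}{(1-\tau^2)^{1/\beta}} .
\]
Here $\kappa\ge1$, because $(1-\tau^2)^{1/\beta}\le1-\tau^2/\beta\le1-\theta^2$. Adding the two bounds gives
\[
B(x',t)\le\kappa\big[1+\theta(e^\lambda u^{1/\beta}-u)\big]A(x').
\]
For $\alpha\ge2$ we have $\beta^\alpha\le4<2\alpha+1$, so $e^\lambda>\beta$. Hence $e^\lambda u^{1/\beta}-u$ increases on $(0,1]$, and
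\[
B(x',t)\le\Lambda(x'):=\kappa\big[1+\theta(e^\lambda-1)\big]A(x')\quad\text{for all }t .
\]
By \eqref{eq:rep} and Lemma~\ref{lem:sweep}, there is a plan with $\int e^{\pm\theta(x-x')}k(\dif x|x')\le\Lambda(x')$. Moreover,
\[
\beta\log\kappa\le\log\frac{1-\theta^2}{1-\tau^2}\le\frac{\tau^2-\theta^2}{1-\tau^2}\le\frac{2\tau^2}{\alpha(1-\tau^2)} .
\]
Since $\beta\log\|A\|_{L^\alpha(Q)}=L_\alpha(1)$ and $\beta\theta=\tau$, it follows that
\begin{equation}\label{eq:Lam}
\beta\log\|\Lambda\|_{L^\alpha(Q)}\le L_\alpha(1)+\tau(e^\lambda-1)+\frac{2\tau^2}{\alpha(1-\tau^2)} .
\end{equation}

\emph{Step 3: choice of $\tau$.} First take $\tau=1/c$. The second bound in \eqref{eq:gb} gives $C_c(k)\le(\frac{2\alpha}{2\alpha-1})^{1/\alpha}\|\Lambda\|_{L^\alpha(Q)}$. So, for all $c>1$,
\begin{equation}\label{eq:fine}
\cE_\alpha(c)-L_\alpha(1)\le\frac{e^\lambda-1}c+\frac2{\alpha(c^2-1)}+\frac1{(\alpha-1)(2\alpha-1)} .
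\end{equation}
For $\alpha\ge2$ we have $\lambda\le\frac12\log5$, and
\[
e^\lambda-1\le1.6\lambda,\qquad\frac1\alpha\le\frac{\lambda}{\log5}\le0.63\lambda,\qquad\frac1{(\alpha-1)(2\alpha-1)}\le\frac2{3\alpha}.
\]
If $c\le5$, then $c-1$ times the right side of \eqref{eq:fine} is at most $1.6\lambda+\frac1\alpha+\frac8{3\alpha}\le5\lambda$.

If $c>5$, take $\tau=\beta/c\le2/c$ instead, so that $\theta=1/c$. The first bound in \eqref{eq:gb} gives $C_c(k)\le\|\Lambda\|_{L^\alpha(Q)}$. By \eqref{eq:Lam},
\[
(c-1)\big(\cE_\alpha(c)-L_\alpha(1)\big)\le3.2\lambda+\frac{8(c-1)}{\alpha(c^2-4)}\le3.2\lambda+\frac2\alpha\le5\lambda .
\]
This proves \eqref{eq:conv}.
\end{IEEEproof}

\subsubsection{Computation of $b$ and Comparison}
Let $b_W(\epsilon)$ be the infimum of the scales that satisfy \eqref{eq:cond}.

\begin{corollary}\label{cor:scale}
For every family of secret pairs and priors, every $\alpha\in(1,\infty)$ and every $0<\gamma<\epsilon$,
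\begin{equation}\label{eq:scale}
b^*(\epsilon)\le b_W(\epsilon)\le\Big(1+\frac{5\log(2\alpha+1)}{\alpha\gamma}\Big)\,b^*(\epsilon-\gamma).
\end{equation}
For $\alpha=\infty$, we have $b_W(\epsilon)=b^*(\epsilon)$.
\end{corollary}
\begin{IEEEproof}
The first inequality is Theorem~\ref{thm:main}(a), and the last claim is part (b). If $b>b^*(\epsilon-\gamma)$, then $L_\alpha(b)\le\epsilon-\gamma$ for every pair. By \eqref{eq:conv} with $c=1+5\lambda/\gamma$, the scale $cb$ satisfies \eqref{eq:cond}.
\end{IEEEproof}

The parameter $\gamma$ enters only the comparison with the optimum. The privacy guarantee is exact $(\alpha,\epsilon)$-RPP.

On an alphabet of size $n$, minimizing $C_b(k)$ is a convex program in at most $n^2$ variables, and a linear program when $\alpha=\infty$. The proof above shows that every scale beyond the right side of \eqref{eq:scale} satisfies \eqref{eq:cond}. Bisection on $b$ therefore achieves \eqref{eq:scale} up to its tolerance. Any fixed plan also gives a valid certificate, and the next result shows that the couplings already in use do at least as well as before.

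\begin{proposition}\label{prop:dom}
For finite $\alpha$, each of \eqref{eq:dyz} and \eqref{eq:rpp} implies $\cE_\alpha(b)\le\epsilon$. For $\alpha=\infty$, so does \eqref{eq:pure}.
\end{proposition}
\begin{IEEEproof}
Minkowski's inequality on the two signs and the identity in \eqref{eq:gb} give, for every plan,
\begin{equation}\label{eq:unsigned}
C_b(k)^\alpha\le\int\Big(\int G\Big(\frac{x-x'}b\Big)^{1/\alpha}k(\dif x|x')\Big)^\alpha\dif Q(x').
\end{equation}
If $k$ comes from a coupling $\pi$, Jensen's inequality bounds the right side by $\int G((x-x')/b)\dif\pi$. This covers \eqref{eq:rpp}, and hence \eqref{eq:dyz}. For \eqref{eq:pure}, use $e^{\pm z}\le e^{|z|}$.
\end{IEEEproof}

\subsubsection{Sharpness of the Converse}

\begin{proposition}\label{prop:sharp}
Fix $c>1$ and $b>0$. As $\alpha\to\infty$,
\[
\sup_{P,Q}\big(\cE_\alpha(cb)-L_\alpha(b)\big)=\frac{\log\alpha}{c\,\alpha}+O\Big(\frac1\alpha\Big),
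\]
where the supremum is over pairs with $L_\alpha(b)<\infty$ and the implied constant depends only on $c$.
\end{proposition}
\begin{IEEEproof}
Take $b=1$. The upper bound follows from \eqref{eq:fine}, since $e^\lambda-1=\frac{\log\alpha}\alpha+O(\frac1\alpha)$.

For the lower bound, let $P=\delta_0$ and $Q=\frac12(\delta_{-d}+\delta_d)$ with $d=\frac{\log\alpha}{\alpha-1}$. For $|y|\le d$ we have $q(y)=\frac12e^{-d}\cosh y$, so $r(y)\le e^{d-|y|}$. Elsewhere $r=1/\cosh d\le1$. Hence
\[
H=\int r^{\alpha-1}p\le1+e^{(\alpha-1)d}/\alpha=2 .
\]
Every plan has $k(\cdot|\pm d)=n_\pm\delta_0$ with $n_++n_-=2$. By \eqref{eq:G},
\[
C_c(k)^\alpha=\frac{n_+^\alpha+n_-^\alpha}2\,G(d/c)\ge G(d/c)\ge\tfrac12\alpha^{1/c}.
\]
Thus $\cE_\alpha(c)-L_\alpha(1)\ge(c^{-1}\log\alpha-\log4)/(\alpha-1)$.
\end{IEEEproof}

In this example each $k(\cdot|x')$ sits on one point, so the Minkowski step in part (a) is an equality. The loss occurs entirely in \eqref{eq:holder}. Consequently, no other cost derived from that H\"older step has a smaller leading term.

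\subsection{Closed-form Solution}
Corollary~\ref{cor:scale} is strongest when $\epsilon$ is large compared with $\lambda$. For small budgets we use a direct estimate. Suppose $P$ and $Q$ are supported in a closed interval $I$ of length $\Delta>0$. Define
\[
m=\int x\dif(P-Q)(x),\qquad V(y)=\int|y-x|\dif(P-Q)(x),\qquad v=\int_IV(y)^2\dif y .
\]
The function $V$ equals $m$ to the left of $I$ and $-m$ to the right, and $V''=2(P-Q)$. So $v>0$ whenever $P\ne Q$. In that case, let $b_0(P,Q)$ be the positive solution of the cubic equation
\begin{equation}\label{eq:cubic}
\frac{\alpha m^2}{2b^2}+\frac{\alpha v}{4b^3}=\epsilon .
\end{equation}
Set $b_0(P,P)=0$.

\begin{theorem}\label{thm:closed}
Let $\alpha\in(1,\infty)$ and $\epsilon>0$, and suppose that each pair of priors is supported in an interval of length $\Delta$. Let $b_0$ be the supremum of $b_0(P,Q)$ over all $(s_i,s_j)\in\SetPair$ and $\rho$. Then $N\sim\Lap(b_0+\alpha\Delta)$ attains $(\alpha,\epsilon)$-RPP, and
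\[
b_0-5\alpha\Delta\le b^*(\epsilon)\le b_0+\alpha\Delta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:closed}. For a single pair $P\ne Q$ and fixed $\alpha$, the theorem gives, as $\epsilon\to0$,
\begin{equation}\label{eq:rates}
b^*(\epsilon)\sim
\begin{cases}
|m|\sqrt{\alpha/(2\epsilon)},&m\ne0,\\
\big(\alpha v/(4\epsilon)\big)^{1/3},&m=0 .
\end{cases}
\end{equation}
The closed-form scale has the same asymptotics. By comparison, \eqref{eq:dyz} forces $b\ge\beta W_1(P,Q)/\epsilon$, by Jensen's inequality. Since $G(z)=1+\frac12\alpha(\alpha-1)z^2+O(|z|^3)$, condition \eqref{eq:rpp} gives $b\sim W_2(P,Q)\sqrt{\alpha/(2\epsilon)}$. This matches \eqref{eq:rates} only if $W_2=|m|$, that is, only if $P$ is a translate of $Q$.

\subsection{Examples}

\subsubsection{Reweighting Is Needed}
Let $P\ne Q$ be positive on the same finite alphabet, with R\'{e}nyi divergence of order $\alpha$ at most $\epsilon$. The plan $k(\cdot|x')=\frac{P(x')}{Q(x')}\delta_{x'}$ satisfies \eqref{eq:cond} for every $b$. So $b_W(\epsilon)=b^*(\epsilon)=0$. Every coupling has mean displacement at least $W_1>0$. By \eqref{eq:G} and Jensen's inequality, conditions \eqref{eq:dyz}, \eqref{eq:rpp} and \eqref{eq:pure} all fail for small $b$.

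\subsubsection{Direction Is Needed}
Let $X$ count the ones among $n$ independent fair bits. Let the secret be the parity of $X$, protected in both orders. Take $\epsilon\le1$ and $\alpha=1+1/\epsilon$.

Flipping a uniformly chosen bit gives the plan
\[
k(\cdot|x')=\frac{x'}n\,\delta_{x'-1}+\Big(1-\frac{x'}n\Big)\delta_{x'+1}.
\]
Under either parity, $x'/n\to\frac12$ in probability. By $g(z)\le e^z$ and bounded convergence,
\[
\limsup_{n\to\infty}\cE_\alpha(b)\le\beta\log\cosh(1/b)<1/b^2 .
\]
Thus $b=\epsilon^{-1/2}$ satisfies \eqref{eq:cond} for all large $n$.

On the other hand, every plan moves all its mass by at least $1$, and the masses of $k(\cdot|x')$ average to one. So the right side of \eqref{eq:unsigned} is at least $G(1/b)\ge\frac12e^{(\alpha-1)/b}$. Bounding it by $e^{(\alpha-1)\epsilon}$ requires $b>1/(2\epsilon)$. Hence \eqref{eq:dyz} and \eqref{eq:rpp} lose a factor of at least $\frac12\epsilon^{-1/2}$ here. The undirected cost in \eqref{eq:unsigned} loses the same factor, even when optimized over unnormalized plans.

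\subsubsection{Equal Means}
Let $P=\delta_0$ and $Q=\frac12(\delta_{-1}+\delta_1)$, so that $m=0$ and $v=2/3$. Condition \eqref{eq:dyz} gives $b=\beta/\epsilon$. Conditions \eqref{eq:rpp} and \eqref{eq:cond} both reduce to $G(1/b)\le e^{(\alpha-1)\epsilon}$, which gives $b\sim\sqrt{\alpha/(2\epsilon)}$. Theorem~\ref{thm:closed} gives the optimal $b\sim(\alpha/(6\epsilon))^{1/3}$. In particular, the additive term in \eqref{eq:conv} cannot be removed for any finite $\alpha$ and $c$.

\section{Conclusion}\label{sec:con}
With directional costs and unnormalized plans, Wasserstein calibration of Laplace noise has a converse for every prior. The converse is exact for pure pufferfish privacy, and its slack is determined to leading order for large $\alpha$. For bounded priors, a cubic equation gives the optimal scale up to $O(\alpha\Delta)$. Throughout, optimality refers to the choice of scale for scalar Laplace noise. Two questions remain.

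\subsubsection{Fixed Order}
We have not determined the best dependence on $c$ in \eqref{eq:conv} at fixed $\alpha$. When $\epsilon\ll\lambda$ and $b^*(\epsilon)\ll\alpha\Delta$, neither theorem guarantees a small approximation ratio. For a known pair of priors one can then evaluate $L_\alpha(b)$ by numerical integration.

\subsubsection{Other Noise and Multivariate Data}
Lemma~\ref{lem:sweep} uses the fact that the Laplace density is the Green function of $1-\mathrm d^2/\mathrm dy^2$. Its proof does not carry over to Gaussian noise or to product Laplace noise in $\Real^d$.

\appendices

\section{Proof of Lemma~\ref{lem:sweep}}\label{app:sweep}
\begin{IEEEproof}
Rescale so that $\theta=1$, and set $\Lambda=0$ on the null set where it is infinite. With $w=\tanh y$,
\[
\frac{e^{-|y-x|}}{\cosh y}=T_x(w):=\min\{e^x(1-w),\,e^{-x}(1+w)\}.
\]
Let $\mathcal K$ be the set of continuous concave functions on $[-1,1]$ that vanish at $\pm1$. Then $T_x\in\mathcal K$, $0\le T_x\le1$, and $-T_x''=2\cosh(x)\,\delta_{\tanh x}$. So $T_x/(2\cosh x)$ is the Dirichlet Green function of the interval. By the Green representation of concave functions, each $F\in\mathcal K$ equals $\int T_x\dif\mu(x)$ for a unique nonnegative, locally finite measure $\mu$, which is read off from $-F''$.

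Put $F_P=\int T_x\dif P(x)$, $F^0_{x'}=\Lambda(x')T_{x'}$ and $\bar F^0=\int F^0_{x'}\dif Q(x')$. These lie in $\mathcal K$, and the hypothesis says $F_P\le\bar F^0$. Let $h_1,h_2,\dots$ be supporting lines of $F_P$ at the rational points of $(-1,1)$. Then $h_j\ge F_P$ on $[-1,1]$, and $\inf_jh_j=F_P$ on $(-1,1)$.

We construct $F^j_{x'}\in\mathcal K$, nonincreasing in $j$, whose $Q$-average is
\[
\bar F^j=\min\{\bar F^0,h_1,\dots,h_j\}.
\]
The function $\bar F^{j-1}-h_j$ is continuous, concave and nonpositive at $\pm1$. So it is positive exactly on an open interval $J$. If $J$ is empty, change nothing. Otherwise $\bar F^{j-1}=h_j$ at both endpoints of $J$, and we obtain $F^j_{x'}$ by replacing $F^{j-1}_{x'}$ on $J$ by its chord. This keeps the function in $\mathcal K$ and does not increase it. The operation is linear, so it replaces $\bar F^{j-1}$ on $J$ by its own chord, which is $h_j$. This completes the induction.

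The limit $F_{x'}=\lim_jF^j_{x'}$ is concave and lies between $0$ and $\Lambda(x')T_{x'}$, so it belongs to $\mathcal K$. By dominated convergence, $\int F_{x'}\dif Q(x')=F_P$. Let $k(\cdot|x')$ be the measure representing $F_{x'}$. It is measurable in $x'$, because the one-sided derivatives of $F_{x'}$ are. Tonelli's theorem and uniqueness of the representation give $\int k(\cdot|x')\dif Q(x')=P$.

Finally, $F_{x'}\le\Lambda(x')T_{x'}$ means that
\[
\int e^{|y-x'|-|y-x|}k(\dif x|x')\le\Lambda(x')\quad\text{for all }y .
\]
Letting $y\to\pm\infty$ and using Fatou's lemma gives the two moment bounds. They also show that $k(\cdot|x')$ is finite.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}(c) for $1<\alpha<2$}\label{app:small}
\begin{IEEEproof}
Take $b=1$ and define
\[
k(\dif x|x')=P(\dif x)\int\frac{\ell(y-x)\,\ell(y-x')}{q(y)}\dif y .
\]
Its $Q$-average is $P$, so it is a plan. Put $\zeta=1/(c\beta)$, $\theta=1-\zeta$ and $f=\frac12e_\theta*P$. By \eqref{eq:G},
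\[
G\Big(\frac{x-x'}c\Big)^{1/\alpha}\le e^{\zeta|x-x'|}\le e^{\zeta|y-x|}e^{\zeta|y-x'|}.
\]
So the inner integral in \eqref{eq:unsigned}, at scale $c$, is at most
\[
\int\ell(y-x')e^{\zeta|y-x'|}\frac{f(y)}{q(y)}\dif y
\le\Big(\frac c{c-1}\Big)^{1/\beta}\Big(\int\ell(y-x')\frac{f(y)^\alpha}{q(y)^\alpha}\dif y\Big)^{1/\alpha}.
\]
Here we used H\"older's inequality and $\int\ell(z)e^{|z|/c}\dif z=c/(c-1)$. Taking the $L^\alpha(Q)$ norm gives
\begin{equation}\label{eq:small}
C_c(k)\le\Big(\frac c{c-1}\Big)^{1/\beta}\|fq^{-1/\beta}\|_{L^\alpha(\Real)} .
\end{equation}

By \eqref{eq:res}, $f=\theta p+\frac12(1-\theta^2)\,e_\theta*p$. Also $q(y)^{-1/\beta}\le e^{|z|/\beta}q(y-z)^{-1/\beta}$ and $\|pq^{-1/\beta}\|_{L^\alpha(\Real)}=H^{1/\alpha}$. Since $\alpha\zeta=(\alpha-1)/c<1$, we have $\theta-1/\beta=1/\alpha-\zeta>0$. Young's convolution inequality then yields
\[
\|fq^{-1/\beta}\|_{L^\alpha(\Real)}\le\Big(\theta+\frac{1-\theta^2}{1/\alpha-\zeta}\Big)H^{1/\alpha}
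=\Big(1+\frac{(2\alpha-1)\zeta}{1-\alpha\zeta}\Big)H^{1/\alpha}.
\]
Substituting into \eqref{eq:small},
\[
\cE_\alpha(c)-L_\alpha(1)\le\log\frac c{c-1}+\frac{2\alpha-1}{c-\alpha+1}\le\frac4{c-1}.
\]
This proves \eqref{eq:conv}, because $5\lambda\ge\frac52\log5>4$ for $\alpha\le2$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:closed}}\label{app:closed}
\begin{IEEEproof}
Fix a pair $P\ne Q$, and let $\Phi(b)$ be the left side of \eqref{eq:cubic}. We first prove that, for all $b>0$,
\begin{equation}\label{eq:two}
e^{-3\alpha\Delta/b}\,\Phi(b)\le L_\alpha(b)\le e^{2\alpha\Delta/b}\,\Phi(b).
\end{equation}
Rescale and translate so that $b=1$ and $I=[0,\eta]$, where $\eta$ is the original ratio $\Delta/b$. Let $\mu$ be Lebesgue measure on $I$ plus $\delta_0+\delta_\eta$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Then $\|V\|^2=2m^2+v$, so $\Phi=\frac\alpha4\|V\|^2$.

\emph{Step 1: the $\chi^2$-divergence.} Put $u=2(p-q)$ and $\chi^2=\int(p-q)^2/q$. The densities $p$ and $q$ are multiples of $e^y$ to the left of $I$ and of $e^{-y}$ to the right. Hence
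\[
\int u\dif\mu=\int_\Real u=0,\qquad\chi^2=\int\frac{u^2}{4q}\dif\mu .
\]
On $I$ we have $e^{-\eta}\le2q\le1$, so
\begin{equation}\label{eq:chi}
\|u\|^2\le2\chi^2\le e^\eta\|u\|^2 .
\end{equation}

\emph{Step 2: comparison of $u$ and $V$.} Let $Z=\ell*V$. Since $(\ell*|\cdot|)(z)=|z|+e^{-|z|}$, we have $Z=V+u$. Also $Z$ is twice continuously differentiable, with $Z''=Z-V=u$. The form of $u$ and $V$ outside $I$ gives $Z'(0)=u(0)$ and $Z'(\eta)=-u(\eta)$. Integration by parts now gives $\int uZ\dif\mu=-\int_I(Z')^2$. Therefore
\begin{equation}\label{eq:pyth}
\|V\|^2=\|u\|^2+2\int_I(Z')^2+\|Z\|^2 .
\end{equation}
For $0<y<\eta$ we have $Z'(y)=\int_{[0,y]}u\dif\mu$. As $\int u\dif\mu=0$, this gives
\[
|Z'(y)|\le\frac12\int|u|\dif\mu\le\frac12\sqrt{2+\eta}\,\|u\| .
\]
Next, $V(0)+V(\eta)=0$ implies $Z(0)+Z(\eta)=u(0)+u(\eta)=-\int_Iu\dif y$. With $\xi=\eta(2+\eta)$, it follows that on $I$
\[
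|Z|\le\frac{|Z(0)+Z(\eta)|}2+\frac\eta2\sup_I|Z'|\le\frac{\sqrt\eta}2\Big(1+\frac{\sqrt\xi}2\Big)\|u\| .
\]
So the last two terms of \eqref{eq:pyth} are at most $\frac\xi2\|u\|^2$ and $(\frac\xi2+\frac{\xi^2}8)\|u\|^2$, respectively. Since $1+\xi+\xi^2/8\le(1+\xi/2)^2\le e^{2\eta}$, we get $\|u\|^2\le\|V\|^2\le e^{2\eta}\|u\|^2$. Together with \eqref{eq:chi}, this gives
\begin{equation}\label{eq:chiPhi}
e^{-2\eta}\Phi\le\frac\alpha2\chi^2\le e^\eta\Phi .
\end{equation}

\emph{Step 3: passage to order $\alpha$.} We have $e^{-\eta}\le r\le e^\eta$ everywhere. Taylor's formula, applied to $H-1=\int(r^\alpha-1-\alpha(r-1))\,q$, gives
\[
e^{-|\alpha-2|\eta}\,\frac\alpha2\chi^2\le\frac{H-1}{\alpha-1}\le e^{|\alpha-2|\eta}\,\frac\alpha2\chi^2 .
\]
Also $(H-1)/H\le\log H\le H-1$ and $H\le e^{(\alpha-1)\eta}$. These bounds and \eqref{eq:chiPhi} prove \eqref{eq:two}, since $|\alpha-2|+1\le2\alpha$ and $|\alpha-2|+\alpha+1\le3\alpha$.

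\emph{Step 4: the scale.} Return to the original units, and write $a=b_0(P,Q)$. The function $b^2\Phi(b)$ is nonincreasing, and $\Phi(a)=\epsilon$. At $b=a+\alpha\Delta$,
\[
\Phi(b)\le(1-\alpha\Delta/b)^2\epsilon\le e^{-2\alpha\Delta/b}\epsilon ,
\]
so $L_\alpha(b)\le\epsilon$ by \eqref{eq:two}.

If $a>5\alpha\Delta$, take $b=a-3\alpha\Delta$ and $w=\alpha\Delta/b\in(0,\frac12)$. On this range $1+3w>e^{3w/2}$. Hence $\Phi(b)\ge(1+3w)^2\epsilon>e^{3w}\epsilon$, and \eqref{eq:two} gives $L_\alpha(b)>\epsilon$.

Since $L_\alpha$ is nonincreasing, every scale of at least $a+\alpha\Delta$ is private for this pair, and no scale below $a-5\alpha\Delta$ is. Taking the supremum over pairs proves the theorem.
\end{IEEEproof}

\end{document}
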